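# Exact thresholds for nonlinear convergence and reentrant stability in Gaussian hetero-associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetero-associative memory networks have nonreciprocal connections and in general no energy function, so their stability is usually judged from eigenvalues. This linear analysis predicts reentrance: storing more patterns can stabilize an unstable network. Here we determine when the nonlinear network converges. We consider $N$ neurons storing a proportional number of correlated Gaussian key–value pairs, and obtain explicit thresholds for the class of smooth monotone activations of slope at most one. Below the threshold, take any such activation, and any input and initial state of order one per neuron, all chosen independently of the patterns. With probability at least $1-e^{-cN}$, the network converges exponentially to an equilibrium. Above the threshold, some activation in the class makes it unstable. The thresholds are set by the spectra of all subnetworks. The reentrant phase survives every such nonlinearity of the neurons, while the low-load phase shrinks at strong coupling. In continuous time we also treat nonlinear pattern units, for which convergence is guaranteed only on a single interval of loads.

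---

Random matrix theory reduces the stability of a large linear system to the position of a spectral edge [1,2]. Neurons, however, saturate and fall silent, so the Jacobian of a neural network changes along its trajectory. Kalman conjectured that a nonlinear feedback system is stable whenever all linear systems with gains in the same range are stable [3]. This is false even in low dimensions [4]. Whether a spectral phase diagram describes a nonlinear network therefore needs a separate argument.

One approach is to construct a Lyapunov function. The Hopfield network, the bidirectional associative memory and their modern two-layer versions have one because their connections are reciprocal [5–7]. Without reciprocity, the standard certificates bound the symmetric part of the connectivity after a diagonal rescaling [8,9]. They concern the numerical range, which for non-Hermitian random matrices extends beyond the spectrum [10].

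A second approach is dynamical mean-field theory, which describes typical trajectories of infinitely large networks [11–13]. It locates instabilities of stationary states, but it does not prove that a finite network reaches them. Rigorous work on random Lotka–Volterra equilibria, for example, takes convergence from the Lyapunov condition and so stops short of the predicted transition [14].

The gap matters especially for hetero-associative memories, whose connectivity is also that of linear attention [15]. Using the non-Hermitian Marchenko–Pastur law [16], Tomoto and Teramae found that a linear recurrent memory can lose and then regain stability as patterns are added [17]. They asked how general this reentrance is among directed input–output architectures.

In this study, we answer the question for nonlinear versions of their network, at large finite size and for all times. The key point is that the dynamics multiplies by each weight matrix but never by its transpose. On the subspace that it explores, the numerical range then collapses onto the spectra of the subnetworks. We prove this by Gaussian conditioning, as developed for message passing [14,18], and combine it with Lyapunov and multiplier arguments from control theory [8,19]. The idea that typical states contract more strongly than worst-case ones appears for reservoirs with independent weights in [20].

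Let $U$ and $V$ be $N\times M$ matrices whose entry pairs $(U_{im},V_{im})$ are independent centered Gaussian vectors, with variances $1/N$ and correlation $\tau\in(-1,1)$. We take $M=\alpha N+O(1)$ with load $\alpha=\beta^2>0$, and set
$$J=gUV^\top ,\qquad g>0. \tag{1}$$
The recurrent memory of [17], with Gaussian keys of norm $k_0$ and key–value correlation $\tau_0$, has $g^2=k_0^2-2k_0\tau_0+1$ and $g\tau=1-k_0\tau_0$. Its reentrance occurs for $\tau<0$.

For the subnetwork with $s^2N$ neurons and $\sigma^2N$ stored pairs, the spectral ellipse of [16,17] has real endpoints
$$\lambda_\pm(s,\sigma)=g\left[\tau(s^2+\sigma^2)\pm(1+\tau^2)s\sigma\right]. \tag{2}$$
We write $\lambda_\pm=\lambda_\pm(1,\beta)$ and define
$$\beta_0=\frac{2|\tau|}{1+\tau^2}<1,\qquad g_0=\frac{4|\tau|}{(1-\tau^2)^2}.$$

Fix constants $R,R_2,R_3,\dots$. An *activation* is a smooth map $\phi=\nabla\Phi$ with $0\preceq\nabla^2\Phi\preceq \mathbb 1$ and $\|\phi(0)\|\le R\sqrt N$, whose $j$th derivative has multilinear norm at most $R_j$ for $j\ge2$. Examples are coordinatewise tanh, logistic, softplus and linear functions with slopes in $[0,1]$. They may differ from unit to unit.

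We call a family of networks *robustly convergent* if, for every choice of these constants, there are $C,c>0$ with the following property for all large $N$. For any deterministic activations and any deterministic input $b$ with $\|b\|\le R\sqrt N$, there is a point $\mathbf x^*=\mathbf x^*(U,V)$ such that, for each deterministic initial state of norm at most $R\sqrt N$, with probability at least $1-e^{-cN}$, the point $\mathbf x^*$ is a locally exponentially stable equilibrium and
$$\|\mathbf x(t)-\mathbf x^*\|\le C\sqrt N\,e^{-ct}\qquad\text{for all }t\ge0. \tag{3}$$
For typical patterns, one equilibrium then attracts all but an exponentially small fraction of initial states, under any fixed distribution on that ball. Nothing is claimed for initial states selected by inspecting $J$.

We first give nonlinear neurons to the recursion of [17]:
$$x_{t+1}=rx_t+(1-r)\left(J\phi(x_t)+b\right),\qquad 0\le r<1. \tag{4}$$

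**Theorem 1.** *Let*
$$\Lambda=\max_{0\le s\le1}\ \max_{\pm}\ \left|r+(1-r)\lambda_\pm(s,\beta)\right|. \tag{5}$$
*If $\Lambda<1$, the networks (4) are robustly convergent. If $\Lambda>1$, there is a deterministic coordinate projection $\phi$ for which, with $b=0$ and probability tending to one, almost every trajectory is unbounded.*

A coordinate projection silences some neurons and leaves the others linear. The linear criterion of [17] is the term $s=1$ of Eq. (5). That term is the maximum whenever $\tau\ge0$ or $\beta\ge\beta_0$. The linear network can regain stability only where $\lambda_+$ decreases with the load, which requires $\beta>1/\beta_0>1$. Hence **the entire reentrant phase survives every activation in the class.**

For example, take $k_0=2$, $\tau_0=0.7$ and $r=0.9$. Robust convergence holds for $\beta<1.31$ and for $2.66<\beta<5.11$, with endpoints rounded. Between and beyond these windows, the proof shows that the rest state of the undriven tanh network is unstable.

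Next we let the units that read out the pattern overlaps be nonlinear too:
$$\dot x=-x+gU\psi(y)+b,\qquad \kappa\dot y=-y+V^\top\phi(x). \tag{6}$$
Here $\psi$ is an activation on $\mathbb R^M$ and $\kappa\ge0$ is fixed. For $\kappa>0$ the state is $\mathbf x=(x,y)$, and Eq. (6) is the two-layer memory of [6,7] with nonreciprocal weights. For $\kappa=0$ the state is $\mathbf x=x$, and $\psi$ acts as a nonlinearity of the attention scores.

**Theorem 2.** *Let*
$$\omega=\max_{0\le s\le1}\lambda_+(s,\beta),\qquad \Omega=\max_{0\le s\le1,\ 0\le\sigma\le\beta}\lambda_+(s,\sigma). \tag{7}$$

*(a) If $\omega<1$, the networks (6) with $\kappa=0$ and $\psi=\mathrm{id}$ are robustly convergent.*

*(b) If $\Omega<1$, the networks (6) with arbitrary activations $\phi,\psi$ are robustly convergent, for every $\kappa\ge0$.*

*If the respective quantity exceeds one, then for suitable deterministic coordinate projections ($\phi$ in (a), $\phi$ and $\psi$ in (b)), with $b=0$ and probability tending to one, almost every trajectory is unbounded.*

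For $\tau\ge0$ both quantities equal $\lambda_+=g(1+\tau\beta)(\beta+\tau)$. For $\tau<0$ they are as follows.

| Load | $\omega$ | $\Omega$ |
|---|---|---|
| $\beta<\beta_0$ | $\alpha g/g_0$ | $\alpha g/g_0$ |
| $\beta_0\le\beta\le1/\beta_0$ | $\lambda_+$ | $\lambda_+$ |
| $\beta>1/\beta_0$ | $\lambda_+$ | $g/g_0$ |

The table separates two phases that the linear theory treats alike. For $\tau<0$, the linear criterion $\lambda_+<1$ holds at every gain both for $\alpha\le\tau^2$ and for $\alpha\ge\tau^{-2}$. With nonlinear neurons, the high-load phase still persists at every gain. The low-load phase instead shrinks to $\alpha<g_0/g$ once $g>g_0/\beta_0^2$. At strong coupling, the reentrant phase is therefore the robust one.

Nonlinear pattern units can fall silent and imitate any smaller load. They remove the reentrant phase from the region of guaranteed convergence. Theorem 2(b) shows that they remove nothing else, whatever their time constant.

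In memory retrieval the input is a stored key, which is not independent of $J$. At high load this does not change the threshold.

**Theorem 3.** *Suppose $(1+\tau^2)\beta\ge1+|\tau|$, which holds for all $\tau$ if $\alpha\ge3/2$. Then the convergence statements of Theorems 1 and 2(a) remain true when the input and the initial state, subject to the same norm bounds, are functions of a prescribed set of $o(N)$ stored pairs.*

In the example above, this covers the whole reentrant window.

To explain the mechanism, let the columns of $Q$ be an orthonormal basis for the vectors that an adaptive computation multiplies by $J$. If there are at most $\epsilon^2N$ of them, we show that with high probability
$$Q^\top JQ=g(X+\tau\beta)(\beta+\tau X^\top)+O(\epsilon),\qquad\|X\|\le1. \tag{8}$$
The boundary of the spectral ellipse is $g(\zeta+\tau\beta)(\beta+\tau\bar\zeta)$ with $|\zeta|=1$. The network thus sees this same expression evaluated at a contraction. Each Rayleigh quotient of that matrix lies in the ellipse of some subnetwork. Complete proofs are given in the Supplemental Materials.

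In conclusion, the convergence of nonlinear Gaussian hetero-associative memories is decided by the spectra of their subnetworks. The thresholds are exact for the class of activations, and a particular activation may remain stable beyond them. We have not treated the critical surfaces, the accuracy of recall, non-Gaussian patterns, or two nonlinear layers in discrete time. Nonreciprocal consumer–resource ecosystems [21] have the same pair of correlated matrices and are a natural next application.

## SUPPLEMENTAL MATERIALS

Throughout, $N$ is large, $C$ and $c$ are positive constants independent of $N$, and matrix errors are in operator norm. We put $h=1-r$.

We use the following bound [22]. If $k\le n$, an $n\times k$ matrix with independent $\mathcal N(0,1/N)$ entries has all singular values within $\sqrt{k/N}+\epsilon$ of $\sqrt{n/N}$, except with probability $2e^{-\epsilon^2N/2}$. In particular, with $C_0=\beta+3$, the event $\mathcal G=\{\|U\|,\|V\|\le C_0\}$ has probability at least $1-e^{-cN}$.

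### A. Derivation of the connectivity seen by the dynamics

In this section, we prove Eq. (8) and its two-layer version, and derive the inequalities used later.

#### 1. Gaussian conditioning

A *procedure* consists of $k$ rounds. In round $t$, it chooses a unit vector $q_t\in\mathbb R^N$ orthogonal to the earlier $q_i$ and reads $V^\top q_t$. It then chooses a unit vector $p_t\in\mathbb R^M$ orthogonal to the earlier $p_j$ and reads $Up_t$. Each choice is a Borel function of the earlier readings. Let $Q$ and $P$ have these vectors as columns, and let $E$ and $E'$ be their spans.

We call the procedure *linear* if $p_t$ is always the normalized component of $V^\top q_t$ orthogonal to $p_1,\dots,p_{t-1}$.

By Gram–Schmidt orthogonalization and dummy choices, any computation with at most $k$ products by $V^\top$ or $U$ can be carried out by a procedure. Then $E$ contains every vector multiplied by $V^\top$, and $E'$ contains every vector multiplied by $U$. A computation that multiplies only by $J$ can be carried out by a linear procedure.

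**Lemma 1.** *Let $0<\epsilon\le\frac12\min(1,\beta)$ and $1\le k\le\epsilon^2N$. For each procedure, with probability at least $1-Ce^{-c\epsilon^2N}$, there are real matrices with $\|X\|\le1$ and $\|Y\|\le\beta$ such that*
$$Q^\top UP=X+\tau Y+O(\epsilon),\qquad Q^\top VP=Y+\tau X+O(\epsilon). \tag{S1}$$
*For a linear procedure one can take $Y=\beta\mathbb 1$, and Eq. (8) holds.*

*Proof.* Given the past, the information read in round $t$ is equivalent to the following, in this order:

1. the numbers $q_t^\top(V-\tau U)p_j$ for $j<t$;
2. the component $\chi_t$ of $V^\top q_t$ orthogonal to $p_1,\dots,p_{t-1}$;
3. the numbers $q_i^\top(U-\tau V)p_t$ for $i\le t$;
4. the component $\xi_t$ of $Up_t$ orthogonal to $q_1,\dots,q_t$.

Expand $\chi_t$ and $\xi_t$ in orthonormal bases. All the resulting linear functionals of $(U,V)$, over all rounds, are orthogonal for the Gaussian covariance. Indeed, functionals at $(q,p)$ and $(q',p')$ are orthogonal if $q\perp q'$ or $p\perp p'$. This covers $\chi_t$ against $\xi_j$, through the $p$ vectors if $j<t$ and through the $q$ vectors if $j\ge t$. The only pairs it does not cover are type 1 against type 4, and type 3 against type 2. These are orthogonal because $V-\tau U$ is independent of $U$, and $U-\tau V$ is independent of $V$.

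When orthogonal coordinates of a standard Gaussian vector are read adaptively, its projection on the unread directions remains standard. Hence, given all earlier readings, the numbers of types 1 and 3 are $\mathcal N(0,(1-\tau^2)/N)$. Likewise $\chi_t$ and $\xi_t$ are isotropic Gaussian vectors in their subspaces, with variance $1/N$ per coordinate.

Let $\Xi=(\xi_t)$ and $Z=(\chi_t)$. The matrix $X_0=Q^\top\Xi$ is strictly lower triangular, and $Y_0=Z^\top P$ is upper triangular. Comparing entries gives
$$Q^\top UP=X_0+\tau Y_0+\Gamma_3,\qquad Q^\top VP=Y_0+\tau X_0+\Gamma_1,$$
where $\Gamma_1$ and $\Gamma_3$ are the triangular matrices of readings of types 1 and 3. By Jensen's inequality, the expected norm of a triangular Gaussian matrix is at most that of the full matrix. Gaussian concentration then gives $\Gamma_1,\Gamma_3=O(\epsilon)$ with the stated probability.

Let $\Gamma$ be an independent upper triangular matrix with $\mathcal N(0,1/N)$ entries. Each column of
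$$\widetilde\Xi=\Xi+Q\Gamma \tag{S2}$$
is $\mathcal N(0,\mathbb 1/N)$ given the earlier columns. So $\widetilde\Xi$ has independent entries, and all singular values of $\Xi$ are $1+O(\epsilon)$. Padding $Z$ in the same way shows that its singular values are $\beta+O(\epsilon)$. Dividing $X_0$ and $Y_0$ by $1+O(\epsilon)$ proves Eq. (S1).

For a linear procedure, $Y_0=\operatorname{diag}(\|\chi_t\|)=\beta\mathbb 1+O(\epsilon)$. Moreover $V^\top Q=PP^\top V^\top Q$, so $Q^\top JQ=g(Q^\top UP)(Q^\top VP)^\top$. This gives Eq. (8). ∎

#### 2. Evaluation of the thresholds

Let $T=g(X+\tau\beta)(\beta+\tau X^\top)$ with $\|X\|\le1$. For a complex unit vector $v$, put $s=\|X^\top v\|\le1$ and $\zeta=v^*Xv$, so that $|\zeta|\le s$. Then
$$v^*Tv=g\left[\tau(s^2+\beta^2)+\beta(\zeta+\tau^2\bar\zeta)\right]. \tag{S3}$$
This number lies in the disc with diameter $[\lambda_-(s,\beta),\lambda_+(s,\beta)]$. Therefore
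$$\operatorname{Re}v^*Tv\le\omega,\qquad|r+hv^*Tv|\le\Lambda. \tag{S4}$$
Differentiating Eq. (2) shows that $\omega$ is attained at $s=1$ if $\tau\ge0$, and at $s=\min(1,\beta/\beta_0)$ if $\tau<0$.

For two nonlinear layers, let $\mu>0$ and $K(\mu)=|g+\mu\tau|+\beta|g\tau+\mu|$. Equation (S1) gives
$$\|Q^\top(gU+\mu V)P\|\le K(\mu)+O(\epsilon). \tag{S5}$$

**Lemma 2.** *There is $\mu>0$ with $K(\mu)=2\sqrt{\mu\Omega}$, and $\Omega$ has the values stated in the main text.*

*Proof.* For $0\le s\le1$ and $0\le\sigma\le\beta$,
$$4\mu\lambda_+(s,\sigma)=4g\mu(s+\tau\sigma)(\sigma+\tau s)\le\left[g(s+\tau\sigma)+\mu(\sigma+\tau s)\right]^2\le K(\mu)^2.$$
Substitution shows that equality holds throughout for the following choices.

| Case | $\mu$ | $(s,\sigma)$ |
|---|---|---|
| $\tau\ge0$, or $\beta_0\le\beta\le1/\beta_0$ | $g(1+\tau\beta)/(\beta+\tau)$ | $(1,\beta)$ |
| $\tau<0$ and $\beta<\beta_0$ | $-g/\tau$ | $(\beta/\beta_0,\beta)$ |
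| $\tau<0$ and $\beta>1/\beta_0$ | $-g\tau$ | $(1,1/\beta_0)$ |

In the first case, the conditions on $\beta$ ensure $\mu>0$, $g+\mu\tau\ge0$ and $g\tau+\mu\ge0$. ∎

Fix this $\mu$, a sufficiently small $\epsilon$, and $k=\lfloor\epsilon^2N\rfloor$. By Eqs. (S4) and (S5), there is $\theta\in(0,1)$ for which each procedure satisfies the relevant inequality below with probability at least $1-e^{-cN}$:
$$\Lambda<1:\qquad|v^*(r+hJ)v|\le\theta\|v\|^2\quad(v\in E+iE), \tag{S6}$$
$$\omega<1:\qquad\langle u,Ju\rangle\le\theta\|u\|^2\quad(u\in E), \tag{S7}$$
$$\Omega<1:\qquad\langle u,(gU+\mu V)w\rangle\le\theta\left(\|u\|^2+\mu\|w\|^2\right)\quad(u\in E,\ w\in E'). \tag{S8}$$
The first two require a linear procedure. Note that (S6) implies (S7).

### B. Convergence of the dynamics below the thresholds

In this section, we prove the convergence statements of Theorems 1 and 2. We compute an approximate equilibrium, show that the trajectory approaches it for a time of order $\log N$, and then trap the trajectory in a small ball.

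We use $O(N)$ procedures. Each runs the computation of Sec. B.1 and then follows one trajectory. They are linear for Theorems 1 and 2(a), where we set $\psi=\mathrm{id}$. By a union bound, we may assume $\mathcal G$ and the relevant inequality (S6)–(S8) for all of them.

A convex function $L$ with 1-Lipschitz gradient satisfies [23]
$$L(x)\ge L(x')+\langle\nabla L(x'),x-x'\rangle+\tfrac12\|\nabla L(x)-\nabla L(x')\|^2. \tag{S9}$$
Adding the same inequality with $x$ and $x'$ exchanged gives, for any activation,
$$\|\phi(x)-\phi(x')\|^2\le\langle\phi(x)-\phi(x'),x-x'\rangle. \tag{S10}$$

#### 1. An approximate equilibrium

Let $F(v)=gU\psi(V^\top v)$, which is Lipschitz with constant $gC_0^2$. Suppose the procedure has evaluated $F$ at $v$ and $v'$, and put $u=v-v'$. Then
$$\langle u,F(v)-F(v')\rangle\le\theta\|u\|^2.$$
In the linear case this is (S7). Otherwise $w=\psi(V^\top v)-\psi(V^\top v')$ satisfies $\|w\|^2\le\langle u,Vw\rangle$ by (S10), and the bound follows from (S8). Expanding the square now shows that, for a small fixed $a>0$, there is $\rho<1$ with
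$$\|(1-a)u+a(F(v)-F(v'))\|\le\rho\|u\|. \tag{S11}$$

The map $z(x)=ax+(1-a)\phi(x)$ is the gradient of a strongly convex function, so it is a bijection. By (S10), increments of $\phi(x)$ and of $ax$ are bounded in norm by the corresponding increments of $z(x)$. Starting from $\bar x_0=0$, we run the forward–backward iteration
$$z(\bar x_{j+1})=(1-a)\phi(\bar x_j)+a\left[F(\phi(\bar x_j))+b\right].$$
The differences
$$z(\bar x_{j+1})-z(\bar x_j)=a\left[F(\phi(\bar x_j))+b-\bar x_j\right]$$
start at norm $O(\sqrt N)$ and, by (S11), shrink by the factor $\rho$ at each step. After $\lfloor\epsilon^2N/8\rfloor$ steps we obtain $\bar x$ with
$$\|\bar x\|\le C\sqrt N,\qquad \mathbf e:=F(\phi(\bar x))+b-\bar x,\qquad\|\mathbf e\|\le e^{-cN}.$$
Put $\bar y=V^\top\phi(\bar x)$, and let $\bar{\mathbf x}$ be the corresponding state. We also evaluate $F$ at $\phi(\bar x)$, so that $\phi(\bar x)\in E$ and $\psi(\bar y)\in E'$.

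#### 2. Approach to the approximate equilibrium

**Lemma 3.** *There are $C_1\ge1$ and $c_1\in(0,\frac12]$ such that, for every fixed $A>0$ and all large $N$, the trajectory followed by the procedure satisfies*
$$\|\mathbf x(t)-\bar{\mathbf x}\|\le C_1e^{-3c_1t}\|\mathbf x(0)-\bar{\mathbf x}\|+N^{-A}\qquad(t\le A\log N). \tag{S12}$$

Write $\delta=x-\bar x$ and $u=\phi(x)-\phi(\bar x)$, and let
$$L_\phi(x)=\Phi(x)-\Phi(\bar x)-\langle\phi(\bar x),\delta\rangle.$$
This function is convex with gradient $u$. By (S9),
$$\tfrac12\|u\|^2\le L_\phi,\qquad L_\phi+\tfrac12\|u\|^2\le\langle u,\delta\rangle\le\|\delta\|^2. \tag{S13}$$

*Proof in discrete time.* The procedure runs Eq. (4) exactly, so $u_t\in E$ for $t\le\epsilon^2N/4$. We have
$$\delta_{t+1}=r\delta_t+hJu_t+h\mathbf e. \tag{S14}$$
Apply (S9) with $x'=x_{t+1}$, once with $x=x_t$ and weight $r$, and once with $x=\bar x$ and weight $h$. In terms of $W_t=L_\phi(x_t)-\frac12\|u_t\|^2\ge0$, the sum reads
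$$W_{t+1}+\|u_{t+1}\|^2\le rW_t+\langle u_{t+1},(r+hJ)u_t+h\mathbf e\rangle. \tag{S15}$$

Choose $\gamma\in(\max(\theta,\sqrt r),1)$. For $n\le\epsilon^2N/4$, set $\tilde u_t=\gamma^{-t}u_t$ and $\Sigma^2=\sum_{t=0}^n\|\tilde u_t\|^2$. The vector $v(\vartheta)=\sum_{t=0}^n\tilde u_te^{it\vartheta}$ lies in $E+iE$. By Parseval's identity and (S6),
$$\sum_{t<n}\langle\tilde u_{t+1},(r+hJ)\tilde u_t\rangle=\frac1{2\pi}\int_0^{2\pi}e^{i\vartheta}v^*(r+hJ)v\,d\vartheta\le\theta\Sigma^2.$$
Multiply (S15) by $\gamma^{-2(t+1)}$ and sum over $t<n$. The terms $W_t$ telescope because $r\le\gamma^2$. Using (S13), we get
$$(1-\theta/\gamma)\Sigma^2\le\|\delta_0\|^2+C\gamma^{-n}\|\mathbf e\|\Sigma.$$
Thus $\|u_n\|\le C\gamma^n\|\delta_0\|+C\|\mathbf e\|$. Since $r<\gamma$, Eq. (S14) gives the same bound for $\delta_n$. ∎

*Proof in continuous time.* Put $B=2A+2$, and let $R'$ be a constant chosen below. We consider times $t\le A\log N$ before the state first leaves the ball of radius $R'\sqrt N$. We first show that $o(N)$ products suffice to keep $\phi(x(t))$ and $\psi(y(t))$ within $N^{-B}$ of $E$ and $E'$.

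Differentiate Eq. (6) repeatedly. From any given state, the Taylor coefficients in time of $x$, $y$, $\phi(x)$ and $\psi(y)$ of order less than $m$ can be computed with $2m$ products. The vectors multiplied are the coefficients of $\phi(x)$ and $\psi(y)$. In case (a), only products by $J$ are needed. At states of norm at most $3R'\sqrt N$, the chain rule and induction bound the $j$th time derivatives of these four functions by $C_jN^{j/2}$, for $j\ge1$.

We integrate with Taylor polynomials of degree $m-1$ and step $N^{-3/4}$. The error per step is at most $C_mN^{-m/4}$. The vector field is globally Lipschitz, so by Gronwall's inequality the accumulated error is at most
$$C_m(A\log N)\,N^{3/4+CA-m/4}.$$
For a large fixed $m$ this is $o(N^{-B})$. By induction over the steps, the computed states stay where the derivative bounds apply. Between grid points, the Taylor polynomials of $\phi(x)$ and $\psi(y)$ lie in $E$ and $E'$ and have errors of the same order. The number of products is $O(N^{3/4}\log N)$.

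Now define $\delta'=y-\bar y$, $w=\psi(y)-\psi(\bar y)$ and $L_\psi$ as for $\phi$. Along the trajectory, (S7) or (S8) holds up to an additive error $o(N^{1-B})$, and
$$\dot\delta=-\delta+gUw+\mathbf e,\qquad\kappa\dot\delta'=-\delta'+V^\top u. \tag{S16}$$
In case (a), Eq. (S13) gives
$$\dot L_\phi=-\langle u,\delta\rangle+\langle u,Ju+\mathbf e\rangle\le-(1-\theta)L_\phi+N^{1-B}.$$
In case (b), put $L=L_\phi+\mu\kappa L_\psi$. For every $\kappa\ge0$,
$$\begin{aligned}\dot L&=-\langle u,\delta\rangle-\mu\langle w,\delta'\rangle+\langle u,(gU+\mu V)w+\mathbf e\rangle\\&\le-(1-\theta)(L_\phi+\mu L_\psi)+N^{1-B}\le-cL+N^{1-B}.\end{aligned}$$
In both cases,
$$\|u(t)\|\le Ce^{-ct}\|\mathbf x(0)-\bar{\mathbf x}\|+CN^{(1-B)/2}.$$
Equation (S16) and $\|w\|\le\|\delta'\|$ transfer this bound to $\delta'$ and then to $\delta$, possibly with a smaller $c$. This proves (S12) up to the exit time, with $C_1$ and $c_1$ independent of $A$ and $R'$.

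Finally, choose $R'$ so that $\|\bar{\mathbf x}\|+C_1\|\mathbf x(0)-\bar{\mathbf x}\|+1<R'\sqrt N$. Then no exit occurs before time $A\log N$. ∎

#### 3. Convergence for all times

Let $\mathcal F_t$ be the time-$t$ map of the network. Let $\mathcal M_t$ be the propagator of its linearization frozen at $\bar{\mathbf x}$.

This linearization is itself a network of the same type. It has linear activations $D\phi(\bar x)$ and $D\psi(\bar y)$, zero input, and exact equilibrium $0$. These activations are functions of the readings of Sec. B.1, so a procedure can follow its trajectories. We apply the proof of Lemma 3 to it, centered at $0$, with a separate procedure for each coordinate vector as initial state. This gives
$$\|\mathcal M_t\|\le C\sqrt N\left(e^{-3c_1t}+N^{-A}\right)\qquad(t\le A\log N).$$
For $t_0=\lceil c_1^{-1}\log N\rceil$ and large $A$, it follows that $\|\mathcal M_{t_0}\|\le\frac12e^{-2c_1t_0}$. Note that $e^{-2c_1t_0}$ is of order $N^{-2}$.

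The vector field, or the one-step map, has bounded first and second derivatives. By Gronwall's inequality, there is $C_2$, independent of $A$, such that for $t\le t_0$,
$$\|D\mathcal F_t\|,\ \|D^2\mathcal F_t\|\le N^{C_2},\qquad\|\mathcal F_t(\bar{\mathbf x})-\bar{\mathbf x}\|,\ \|D\mathcal F_t(\bar{\mathbf x})-\mathcal M_t\|\le N^{C_2}\|\mathbf e\|.$$
Let $\mathcal B$ be the closed ball of radius $N^{-C_2-3}$ about $\bar{\mathbf x}$. Then $\mathcal F_{t_0}$ maps $\mathcal B$ into itself with Lipschitz constant at most $e^{-2c_1t_0}$. Its unique fixed point $\mathbf x^*\in\mathcal B$ is within $e^{-cN}$ of $\bar{\mathbf x}$.

For $t\le t_0$, the point $\mathcal F_t(\mathbf x^*)$ also lies in $\mathcal B$ and is fixed by $\mathcal F_{t_0}$, so it equals $\mathbf x^*$. Hence $\mathbf x^*$ is a locally exponentially stable equilibrium. Its construction does not involve the initial state.

Equation (S12) gives Eq. (3) for $t\le t_1=\lfloor A\log N\rfloor$. For large $A$ it also gives $\mathbf x(t_1)\in\mathcal B$ and
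$$\|\mathbf x(t_1)-\mathbf x^*\|\le N^{-C_2-4}e^{-c_1t_1}.$$
For $t=t_1+jt_0+t'$ with $0\le t'<t_0$, we conclude that
$$\|\mathbf x(t)-\mathbf x^*\|\le N^{-4}e^{-2c_1jt_0}e^{-c_1t_1}\le e^{-c_1t}.$$
This proves robust convergence. ∎

### C. Confirmation that the thresholds are sharp

In this section, we prove the instability statements. We need an eigenvalue near the edge predicted in [16,17], and we give a direct proof for the real ensemble.

**Lemma 4.** *Suppose $\lambda_+>0$, and that $\tau\ge0$ or $\beta\ge\beta_0$. For every $\eta\in(0,\lambda_+/4)$, with probability tending to one, $J$ has an eigenvalue with real part greater than $\lambda_+-3\eta$.*

*Proof.* We compare two bounds on $\|e^{tJ}\|$ at $t=3\eta^{-1}\log N$.

*Lower bound.* We use a version of Gaussian bidiagonalization [24]. Take $k=\lceil\log^2N\rceil$, $\epsilon=N^{-1/3}$, and the linear procedure with $q_{j+1}=\xi_j/\|\xi_j\|$. In the proof of Lemma 1, $X_0=S+O(\epsilon)$, where $S$ is the shift $e_j\mapsto e_{j+1}$ on $\mathbb R^k$, with $Se_k=0$. Thus
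$$H:=Q^\top JQ=T+O(\epsilon),\qquad T=g(S+\tau\beta)(\beta+\tau S^\top).$$
Since $Jq_j\in\operatorname{span}(q_1,\dots,q_{j+1})$, we have $J^jq_2=QH^je_2$ for $j\le k-2$. The tails of the exponential series are negligible on $\mathcal G$, so $e^{tJ}q_2=Qe^{tH}e_2+o(1)$.

The off-diagonal entries of $T$ are nonnegative, and for $2\le j<k$,
$$(T-\lambda_+)e_j=g\beta(e_{j+1}-e_j)+g\beta\tau^2(e_{j-1}-e_j).$$
This is the generator of a random walk with rates $g\beta$ to the right and $g\beta\tau^2$ to the left. Started at $2$, the walk never reaches $1$ with probability $1-\tau^2$, and it reaches $k$ by time $t$ with probability $o(1)$. By positivity, the entries of $e^{t(T-\lambda_+)}e_2$ sum to at least $1-\tau^2-o(1)$.

Our hypothesis gives $\omega=\lambda_+$. So (S4) and Duhamel's formula yield $\|e^{tH}-e^{tT}\|\le Ct\epsilon\,e^{(\lambda_++C\epsilon)t}$. Altogether,
$$\|e^{tJ}\|\ge c\,e^{\lambda_+t}/\log N. \tag{S17}$$

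*Upper bound.* We adapt the one-row argument of [25]. Fix $z$ with $|z|\ge\eta$. The matrix $z-J$ is almost surely invertible. Let $n\in\mathbb C^N$ be a unit vector annihilated by all its rows except the $i$th, chosen as a function of $V$ and the other rows of $U$. The $i$th column of $(z-J)^{-1}$ has norm $1/d_i$, where
$$d_i=\|(z-J)n\|=\left|((z-J)n)_i\right|.$$
On $\mathcal G$ we have $d_i\ge|z|-gC_0\|V^\top n\|$, so $d_i\le\eta/2$ forces $\|V^\top n\|\ge c$. In that case, given $V$ and the other rows of $U$, the real or imaginary part of $((z-J)n)_i$ is Gaussian with variance at least $c/N$. Therefore
$$\mathbb P(d_i\le d,\ \mathcal G)\le C\sqrt N\,d\qquad(d\le\eta/2),$$
and
$$\mathbb E\left[\|(z-J)^{-1}\|^{1/2};\mathcal G\right]\le\sum_i\mathbb E\left[d_i^{-1/2};\mathcal G\right]\le CN^{5/4}.$$
By Markov's inequality, with probability tending to one, the area integral of $\|(z-J)^{-1}\|^{1/2}$ over $\eta\le|z|\le gC_0^2+1+\eta$ is at most $N^2$.

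Suppose now that no eigenvalue has real part greater than $\lambda_+-3\eta$. The integrand is then subharmonic to the right of that line. The mean value inequality on discs of radius $\eta/2$ gives $\|(z-J)^{-1}\|\le CN^4$ when $\operatorname{Re}z=\lambda_+-2\eta$ and $|z|\le gC_0^2+1$. Cauchy's formula on the boundary of
$$\{|z|\le gC_0^2+1,\ \operatorname{Re}z\le\lambda_+-2\eta\}$$
yields
$$\|e^{tJ}\|\le CN^4e^{(\lambda_+-2\eta)t}=CN^{-2}e^{\lambda_+t}.$$
This contradicts (S17). ∎

*Proof of the instability statements.* Let $(s,\sigma)$ be the maximizer for $\omega$ or $\Omega$ found in Sec. A.2. In every case $s,\sigma>0$, and either $\tau\ge0$ or $\sigma/s\ge\beta_0$.

Let $\Pi$ project onto $s^2N+O(1)$ neurons and $\Pi'$ onto $\sigma^2N+O(1)$ pattern units. We take $\Pi=\mathbb 1$ if $s=1$, and $\Pi'=\mathbb 1$ if $\sigma=\beta$. The nonzero eigenvalues of $gU\Pi'V^\top\Pi$ are those of the subnetwork. That subnetwork has the form (1), with gain tending to $gs^2$, load $\sigma^2/s^2$ and right edge $\lambda_+(s,\sigma)$. If this edge exceeds one, Lemma 4 gives an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$.

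For Eq. (6) with $\phi=\Pi$ and $\psi=\Pi'$, the corresponding exponents $\nu$ solve $(1+\nu)(1+\kappa\nu)=\lambda$. On the imaginary axis, the left side has real part at most one. The number of roots with $\operatorname{Re}\nu>0$ is therefore constant on $\{\operatorname{Re}\lambda>1\}$, and it is one for real $\lambda>1$. So the network has an unstable mode.

For Eq. (4), $\Lambda>1$ means that either $\omega>1$ or $r+h\min_s\lambda_-(s,\beta)<-1$. The first case gives an eigenvalue of $r+hJ\Pi$ with real part above $1$. In the second case we apply the same argument to $-J$, which has correlation $-\tau$ and right edges $-\lambda_-(s,\beta)$. This gives an eigenvalue of $r+hJ\Pi$ with real part below $-1$.

In all cases, the initial states with bounded trajectories lie in a proper subspace. This completes the proofs of Theorems 1 and 2. ∎

If $\beta\ge\beta_0$, the construction for Theorem 1 has $\Pi=\mathbb 1$. The unstable matrix is then the Jacobian at the origin of the undriven tanh network, as used in the example of the main text.

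### D. Convergence when the cue is a stored pattern

In this section, we prove Theorem 3. Let $U_0$ and $V_0$ contain the $o(N)$ prescribed pairs, and write $J=J'+gU_0V_0^\top$. We reveal $U_0$ and $V_0$ in advance and run linear procedures on $J'$, whose value of $\beta$ differs by $o(1)$. Section B uses the randomness only through $\mathcal G$ and (S6) or (S7), so it suffices to recover these two inequalities.

With $a_\pm=\sqrt{(1\pm\tau)/2}$, write
$$U_0=a_+G_++a_-G_-,\qquad V_0=a_+G_+-a_-G_-,$$
where $G_+$ and $G_-$ are independent and have independent $\mathcal N(0,1/N)$ entries. The law of the matrix $\widetilde\Xi$ in Eq. (S2), given $G_\pm$, does not depend on them. Hence $(\widetilde\Xi,G_+,G_-)$ has independent entries and norm $1+O(\epsilon)$. Up to errors $O(\epsilon)$, the block row $(X,Q^\top G_+,Q^\top G_-)$ is therefore a contraction.

For a complex unit vector $v$, put $s=\|X^\top v\|$, $f_\pm=G_\pm^\top Qv$ and $m=\|f_+\|^2+\|f_-\|^2$. Then $m\le1-s^2+O(\epsilon)$, and
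$$v^*Q^\top U_0V_0^\top Qv=\frac{\tau m}2+\frac{\|f_+\|^2-\|f_-\|^2}2+i\sqrt{1-\tau^2}\,\operatorname{Im}(f_-^*f_+).$$
The last two terms together have modulus at most $m/2$. The discs with center $\tau m/2$ and radius $m/2$ increase with $m$. Adding (S3), we find that $v^*Q^\top JQv$ is within $O(\epsilon)$ of the disc whose diameter has endpoints
$$\lambda_\pm(s,\beta)+\tfrac g2(\tau\pm1)(1-s^2).$$
The derivatives of these endpoints in $s$ are $\pm g\left[(1+\tau^2)\beta-(1\mp\tau)s\right]$. If $(1+\tau^2)\beta\ge1+|\tau|$, the discs therefore increase with $s$, and all lie in the disc with diameter $[\lambda_-,\lambda_+]$. This gives (S6) when $\Lambda<1$ and (S7) when $\omega<1$.

Finally, $(1+|\tau|)/(1+\tau^2)\le(1+\sqrt2)/2<\sqrt{3/2}$, so the hypothesis holds whenever $\alpha\ge3/2$. ∎
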